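# Nonparametric Marginal Analysis of Recurrent Events Data under Competing Risks When the Censoring Time Is Never Observed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard nonparametric methods for recurrent events use the end of each subject's follow-up. This time is missing from records that are generated only by the events themselves. We show that it can often be dispensed with.

Suppose that dropout is independent of the event process, that events would continue indefinitely without dropout, and that the records have no closing date. Under two conditions, which exclude increasingly long silences and interleaved schedules, the records identify the entire law of the process. No model is needed for the dependence between gap times or for the dropout distribution.

We estimate the censoring weights by a linear program, without smoothing. Consider processes whose dropout hazard is at most $\gamma$, whose event timing forgets its past at an exponential rate $\kappa$, and whose waiting times have exponential tails of a rate exceeding both. Up to a logarithmic factor, the minimax rate for a stage-specific cumulative incidence function is $\max(n^{-1/2},n^{-\kappa/\gamma})$. The estimator attains it without knowing $\gamma$ or $\kappa$. When the tail bound is known, closing the records at time $\tau$ adds an error of order $e^{-\kappa\tau}$, up to a factor $\tau^2$. For $\gamma<2\kappa$ and a sufficiently late closing date, positivity and uniqueness conditions give weak convergence and valid resampling inference.

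***Keywords***: Competing risks; Cumulative incidence function; Gap times; Identifiability; Inverse probability of censoring weighting; Minimax rate; Unobserved dropout

# Chapter 1 Introduction

## 1.1 Motivation

Li (2014) estimated the marginal distributions of gap times between recurrent events of several types, with no model for their dependence. The method is inverse probability of censoring weighting (IPCW), and the weights are computed from censoring times assumed to be observed for all subjects. The application concerned dialysis patients who were treated at local clinics and came to a hospital when a shunt thrombosis occurred.

In a design of this kind, the censoring time can be the hardest item to obtain. A patient who has moved to another hospital simply stops appearing, and looks like a patient who is still waiting for the next event. The same difficulty arises with insurance claims, repairs and purchases. Ignoring it can make later gap times appear longer than earlier ones when nothing has changed (Section 5.1).

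We ask whether a model-free marginal analysis is possible when **no dropout time is observed for any subject** and the dropout distribution is unknown.

## 1.2 Quantities of Interest

Let $0=Y_0<Y_1<Y_2<\cdots$ be the event times in the absence of dropout. Let $\Delta_i\in\{1,2\}$ be their types and $T_i=Y_i-Y_{i-1}$ the gap times. Write $\mathcal X_i=\{(Y_l,\Delta_l):0\le l\le i\}$. Throughout we assume

$$Y_i<\infty\ \text{ for all } i,\qquad Y_i\to\infty. \tag{1}$$

For a stage $j\ge1$, the targets are the cumulative incidence function (CIF), the survival function and the cumulative cause-specific hazard:

$$F_k^{(j)}(t)=\Pr(T_j\le t,\Delta_j=k),\qquad S^{(j)}(t)=\Pr(T_j>t),\qquad \Lambda_k^{(j)}(t)=\int_0^t\frac{F_k^{(j)}(du)}{S^{(j)}(u-)} .$$

Let $R(u)$ be the first event time after $u$, and let $\rho(A)=\sum_{i\ge1}\Pr(Y_i\in A)$ be the mean measure of the recurrences.

## 1.3 Observed Data and Challenges for Nonparametric Inference

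Let $C$ be the dropout time, with $G(t)=\Pr(C\ge t)>0$ for every $t$. Except in Theorem 2, $C$ is independent of the process. Records are closed at a known time $\tau\le\infty$. The *record* of a subject is

$$\{(Y_i,\Delta_i):Y_i\le C\wedge\tau\}.$$

We observe $n$ independent records and nothing else.

Neither the risk sets nor the lengths of the censored gaps are available. Induced dependent censoring is also present, because $T_j$ is censored by $C-Y_{j-1}$. The law of the process and the function $G$ must both be recovered from the completed gaps.

## 1.4 Outline

Chapter 2 reviews related work. Chapter 3 gives conditions for identification when $\tau=\infty$ and defines the estimators. Chapter 4 gives minimax rates and weak convergence under tail and forgetting conditions. Chapter 5 contains examples, and Chapter 6 concludes. Proofs are in Appendix A.

# Chapter 2 Literature Review

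## 2.1 Gap Time Analysis with Observed Censoring

Wang & Wells (1998), Lin et al. (1999) and Schaubel & Cai (2004) used IPCW to handle induced dependent censoring. Van der Laan et al. (2002) obtained locally efficient estimators, and Li (2014) treated competing risks. Wang & Chang (1999) pooled gap times that are conditionally independent and identically distributed. Recent work on efficiency for recurrent events includes Baer et al. (2023) and Cortese & Scheike (2026). All these methods use the time at which a censored subject leaves observation.

## 2.2 Missing Censoring Times

Hu et al. (1998) estimated a lifetime distribution without censoring times, using a censoring distribution that is known or estimable from supplementary data. A recent preprint (arXiv:2612.11229) recovers it from the censoring times retained for part of the cohort. Lawless & Cook (2019) discussed the tracing of lost subjects.

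Without such information, the usual approach is to model the events. Schmittlein et al. (1987) and Platzer & Reutterer (2016) inferred unobserved customer attrition from parametric Poisson and renewal mixtures. The capture–recapture method of Cormack (1964) recovers survival from sightings when sighting probabilities are homogeneous. Heterogeneity causes bias in such methods (Carothers, 1973) and is usually handled by mixtures (Pledger et al., 2003). We know of no earlier identification or rate theory that leaves both the gap time dependence and the dropout distribution unspecified.

## 2.3 Related Ideas

Recovering a selection probability from an integral equation is the idea behind shadow variables (d'Haultfoeuille, 2010). Díaz (2026) used related equations for longitudinal data. Uniqueness is commonly obtained by assuming completeness, whereas we derive it from properties of the event process. Our condition (c) plays the role of the range condition of Severini & Tripathi (2012).

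The true transition law of the event times is a Doob transform of the recorded one. The same structure underlies recovery theorems in finance (Hansen & Scheinkman, 2009; Ross, 2015). Our uniqueness arguments are Liouville theorems in the tradition of Choquet & Deny (1960), proved by martingale and coupling methods (Lindvall, 1992). Removing a selection effect by looking backward in time goes back to work on truncation (Lynden-Bell, 1971).

# Chapter 3 Identification and the Proposed Estimators

## 3.1 Identification from the Event Records

Consider two conditions on the true model.

**(I1)** $\inf_{u\ge0}\Pr\{R(u)\le C\mid C\ge u\}>0$.

**(I2)** If $(Y_l')$ is an independent copy of $(Y_i)$, then almost surely there is a sequence of pairs $Y_i\le Y_l'$, with $i\to\infty$, along which $G(Y_l')/G(Y_i)\to1$.

The first says that a subject who is still under follow-up has a non-vanishing chance of being seen again. The second says that two subjects keep having events at nearly the same times.

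**Theorem 1.** *Let $\tau=\infty$, and suppose that the true model satisfies (I1) and (I2). Any model satisfying (1) with independent dropout that gives the same law for the record has the same law for $(Y_i,\Delta_i)_{i\ge0}$. It also has the same $G$, $\rho$-almost everywhere.*

*Conditions (I1) and (I2) hold if $C$ has a bounded hazard and, conditionally on an arbitrary frailty $W$, either of the following holds:*

1. *the event intensity is bounded below by a positive function of $W$;*
2. *the gap times are independent, identically distributed and non-lattice, with finite mean.*

The competing model need not satisfy (I1) or (I2). In case 1 the intensity may depend in any way on the stage, the past types and the past gap times.

Identification persists under some forms of dependent dropout. Let $Z_i$ be a specified function of $\mathcal X_i$ with countably many values, for example $Z_i=\Delta_i$. Consider models in which, given the whole process, $C$ has an unknown locally integrable hazard $\gamma_{Z_i}(y)$ for $Y_i<y\le Y_{i+1}$.

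**Theorem 2.** *Let $\tau=\infty$. Suppose that in the true model each $\gamma_z$ is bounded and the event intensity lies between two positive constants. Suppose also that $\sum_{i\ge0}\Pr(Y_i\in A,Z_i=z)>0$ for every value $z$ and every $A\subset(0,\infty)$ of positive Lebesgue measure. Then the law of the process and the hazards $\gamma_z$ (almost everywhere) are identified among all models of this form that satisfy (1).*

From here on, dropout is independent.

## 3.2 The Balance Equation

For a function $v$, define

$$\xi_{u,v}=v\{R(u)\}\,I\{R(u)\le C\},\qquad B_v(u)=E\,\xi_{u,v}=E[(vG)\{R(u)\}].$$

Without dropout, every subject has exactly one gap that covers time $u$. Correct weights restore this count, so $w_0=1/G$ solves the *balance equation*

$$B_w(u)=1\qquad\text{for all }u\ge0. \tag{2}$$

The value of $C$ is not needed to compute $\xi_{u,w}$. One only needs to know whether an event after $u$ is recorded, and when the first such event occurs.

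## 3.3 Estimation of the Weights and the Marginal Functions

Let $\mathbb P_n$ denote the sample average and put $w^\tau=wI_{[0,\tau]}$. Define

$$\hat B_w(u)=\mathbb P_n\xi_{u,w^\tau},\qquad \hat H(u)=\mathbb P_nI\{R(u)\le C\wedge\tau\}.$$

Thus $\hat H(u)$ is the fraction of subjects seen after $u$.

When $\tau<\infty$, we require known constants $M\ge1$ and $\beta>0$ such that $\Pr\{R(u)>u+s\}\le Me^{-\beta s}$. Put $d=\beta^{-1}\log(2M)$. Let $\hat u$ be the smaller of $\tau-d$ and the largest recorded event time, and set

$$\hat\varepsilon(u)=(1+u)^2\left[\{n\hat H(u)\}^{-1/2}+e^{-\beta(\tau-u)}\right].$$

When $\tau=\infty$, the constants $M$ and $\beta$ disappear from these definitions.

Let $\mathcal W_n$ consist of the nondecreasing functions $w\ge1$ with $w\hat H\le2$ on $[0,\hat u)$ and $w=w(\hat u-)$ on $[\hat u,\infty)$. Let $\hat w$ be any minimizer over $\mathcal W_n$ of

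$$D_n(w)=\sup_{0\le u<\hat u}\frac{|\hat B_w(u)-1|}{\hat\varepsilon(u)}. \tag{3}$$

Only the values of $w$ at recorded event times matter, and the supremum is attained at zero or at such a time. Hence (3) is a finite linear program.

The proposed estimator of the CIF is

$$\hat F_k^{(j)}(t)=\mathbb P_n\left\{\hat w(Y_j)\,I(T_j\le t,\ \Delta_j=k,\ Y_j\le C\wedge\tau)\right\}. \tag{4}$$

We then put $\hat S^{(j)}(t)=\sum_k\{\hat F_k^{(j)}(\infty)-\hat F_k^{(j)}(t)\}$ and $\hat\Lambda_k^{(j)}(t)=\int_0^t\hat F_k^{(j)}(du)/\hat S^{(j)}(u-)$. The same weights serve all stages and types.

# Chapter 4 Asymptotic Theory and Resampling Inference

## 4.1 Regularity Conditions

Fix $j$ and write $f_t=I(T_j\le t,\Delta_j=k)$, suppressing $k$. Define $b$ and $g_t$ by

$$\sum_{i\ge1}\Pr(Y_{i-1}\in dx,Y_i\in dy)=b(y,dx)\rho(dy),\qquad \Pr(f_t=1,Y_j\in dy)=g_t(y)\rho(dy).$$

Thus $b(y,\cdot)$ is the law of the previous event time, given an event at $y$. Dropout multiplies both left-hand sides and $\rho$ by $G(y)$, so it does not affect $b$ or $g_t$. Consider the backward equation

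$$\varphi_t(y)=g_t(y)+\int\varphi_t(x)\,b(y,dx)\quad\text{for }\rho\text{-almost all }y,\qquad\varphi_t(0)=0. \tag{5}$$

Fix $M\ge1$ and $0<\gamma,\kappa<\beta$. Let $\mathcal P$ be the class of models that satisfy the following conditions.

**(a)** $C$ is finite and has a hazard function bounded by $\gamma$.

**(b)** $\rho$ has a density $m\le M$. For all $u,s\ge0$, both $\Pr\{R(u)>u+s\}$ and $\Pr(Y_j>s)$ are at most $Me^{-\beta s}$.

**(c)** For all $t\in[0,\infty]$ and both types, (5) has a solution $\varphi_t(y)=\alpha_t[0,y)$, where $\alpha_t$ is a signed measure with $|\alpha_t|[u,\infty)\le Me^{-\kappa u}$ for all $u\ge0$.

Under (c), $\varphi_t(y)\to F_k^{(j)}(t)$ as $y\to\infty$, by Lemma A.2. The constant $\kappa$ measures how quickly the backward chain with kernel $b$ forgets its starting point.

For weak convergence we add one condition.

**(d)** The hazard of $C$ is bounded away from zero on bounded intervals, and $m>0$ almost everywhere. Every nonnegative nondecreasing solution of (2) equals $1/G$ almost everywhere.

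These conditions follow from simple assumptions on the hazards.

**Proposition 1.** *Suppose that, given the history and an arbitrary frailty, the total event hazard lies in a fixed interval $[\lambda_0,\lambda_1]$. Suppose that the cause-specific hazards are Lipschitz in time between events, with a fixed constant. If (a) holds with $\gamma<\lambda_0$, then for every $j$ and all $\gamma<\kappa<\beta<\lambda_0$, conditions (b) and (c) hold for some $M$. If the hazard of $C$ is also locally bounded away from zero, then (d) holds.*

No smoothness or structure is required in the way the hazards depend on the history.

## 4.2 Rate of Convergence and Its Optimality

Let $\|\cdot\|$ be the supremum over $t\in[0,\infty]$ and $k=1,2$. Terms containing $e^{-\kappa\tau}$ are zero when $\tau=\infty$.

**Theorem 3.** *Uniformly over $\mathcal P$ and $\tau\in[d+1,\infty]$,*

$$\|\hat F^{(j)}-F^{(j)}\|=O_p\left(e_n+\tau^2e^{-\kappa\tau}\right),\qquad e_n=\begin{cases}n^{-1/2},&\gamma<2\kappa,\\ n^{-\kappa/\gamma}(\log n)^3,&\gamma\ge2\kappa.\end{cases}$$

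**Theorem 4.** *Let $M$ be sufficiently large, given $j,\beta,\gamma,\kappa$. There is $c>0$ such that, for all $n$, all $\tau\in(0,\infty]$ and every estimator $\tilde F$,*

$$\sup_{\mathcal P}\ \Pr\left\{\|\tilde F-F^{(j)}\|\ge c\max\left(n^{-1/2},\,n^{-\kappa/\gamma},\,e^{-\kappa\tau}\right)\right\}\ge\frac14 .$$

If $G$ were known and $\tau=\infty$, IPCW would have rate $n^{-1/2}$ throughout $\mathcal P$, by Lemma A.3. Having no information on dropout therefore costs nothing in rate when $\gamma<2\kappa$. It costs a power of $n$ when $\gamma>2\kappa$. All processes in Proposition 1 belong to the first regime.

## 4.3 Weak Convergence and Resampling

Let $\hat F^{(j)*}$ be the estimator (4), with the weights refitted, computed from $\lfloor n/2\rfloor$ subjects drawn without replacement.

**Theorem 5.** *Suppose that (a)–(d) hold with $\gamma<2\kappa$. Let $\tau=\infty$, or let $\tau=\tau_n\to\infty$ with $n^{1/2}\tau_n^2e^{-\kappa\tau_n}\to0$. Then, uniformly in $t$ and $k$,*

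$$\hat F_k^{(j)}(t)-F_k^{(j)}(t)=\mathbb P_n\psi_t+o_p(n^{-1/2}),$$

*where*

$$\psi_t=\sum_{i\ge1}\frac{I(Y_i\le C)}{G(Y_i)}\left\{f_tI(i=j)-\varphi_t(Y_i)+\varphi_t(Y_{i-1})\right\}. \tag{6}$$

*The process $n^{1/2}(\hat F^{(j)}-F^{(j)})$ converges weakly to a mean-zero Gaussian process. Conditionally on the data, $n^{1/2}(\hat F^{(j)*}-\hat F^{(j)})$ converges weakly in probability to the same process.*

By the functional delta method, the same conclusions hold for $\hat S^{(j)}$, and for $\hat\Lambda_k^{(j)}$ on any interval $[0,t_0]$ with $S^{(j)}(t_0)>0$. The expansions hold jointly for any finite set of stages that satisfy the conditions. Half-sampling thus gives confidence intervals, bands and comparisons between stages whenever the relevant limit is nondegenerate. It does not require solving (5).

# Chapter 5 Examples

The calculations in this chapter are analytical.

## 5.1 Poisson Events

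Take a Poisson process of rate $\lambda$ with one event type, and exponential dropout of rate $\gamma<\lambda$. An analysis that ignores dropout estimates

$$\Pr(T_j\le t,Y_j\le C)=\left(\frac{\lambda}{\lambda+\gamma}\right)^j\left\{1-e^{-(\lambda+\gamma)t}\right\}.$$

Let $\gamma=\lambda/5$ and let $t$ be the median gap time. The limits at stages 1, 2 and 3 are 0.47, 0.39 and 0.33, although the true value is always 0.5.

For $j=1$, equation (5) is solved by $\alpha_t=\delta_0-e^{-\lambda t}\delta_t$, where $\delta_x$ is a point mass. Hence $\psi_t=\{f_t-F^{(1)}(t)\}\xi_{t,w_0}$, with variance

$$F^{(1)}(t)\{1-F^{(1)}(t)\}\,\frac{\lambda e^{\gamma t}}{\lambda-\gamma}.$$

In the setting above this equals 0.359. The Kaplan–Meier estimator with observed censoring times has asymptotic variance 0.270. Losing every censoring time raises the asymptotic standard error by about 15%.

## 5.2 Failures of Identification

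Assumption (1) cannot be dropped. If the process may stop, the record is itself a possible event process with no dropout.

Condition (I2) cannot be dropped either. Let half of the subjects have events at the odd integers and the other half at the even integers, and let $G(y)=e^{-\gamma y}$. Change the proportions to $(1+\delta)/2$ and $(1-\delta)/2$. Divide $G$ by $1+\delta$ at odd integers and by $1-\delta$ at positive even integers. For small $\delta$ this defines another model with the same law for the record.

# Chapter 6 Conclusions

Under the conditions of Theorem 1, the event records determine the censoring weights needed for a model-free analysis of gap times. Under the conditions of Proposition 1 and with a late enough closing date, the resulting estimators are root-$n$ consistent and asymptotically normal. Over the class $\mathcal P$, the attainable rate is governed by the ratio of the forgetting rate to the dropout hazard.

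The method cannot distinguish cure from dropout, and a finite closing date requires a known bound on waiting times. We have not shown that (4) is efficient, or removed the factors $(\log n)^3$ and $\tau^2$ separating Theorems 3 and 4. Estimation under the dependent dropout of Theorem 2 also remains open.

# APPENDIX

## Appendix A Proofs

We write $\lesssim$ for inequality up to a constant that depends only on the constants in the assumptions. Put $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$. Probabilities are outer probabilities where necessary, and VW denotes van der Vaart & Wellner (1996).

### Appendix A.1 Proof of Theorem 1

Let $(P,G)$ be the true model, and let $(\tilde P,\tilde G)$ give the same law for the record. Arbitrarily late events are recorded with positive probability, so $\tilde G>0$. Put $r=G/\tilde G$.

The law of $\mathcal X_i$, restricted to the event that the $i$th recurrence is recorded, is $G(Y_i)\,dP=\tilde G(Y_i)\,d\tilde P$. Hence $d\tilde P/dP=r(Y_i)$ on $\sigma(\mathcal X_i)$, and $r(Y_i)$ is a $P$-martingale with mean one. Moreover,

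$$E\,r\{R(u)\}=\sum_{i\ge1}\tilde P(Y_{i-1}\le u<Y_i)=1 .$$

Since $r/G$ is nondecreasing,

$$r(y)\ge r(u)\,G(y)/G(u),\qquad y\ge u. \tag{A1}$$

It follows that $1\ge r(u)\Pr\{R(u)\le C\mid C\ge u\}$, so $r$ is bounded by (I1). The martingale therefore converges almost surely and in $L_1$ to a limit $V$.

Let $V'$ be the limit for an independent copy. By (I2) and (A1), $V'\ge V$ almost surely. Since $V$ and $V'$ are independent and identically distributed, $V$ is constant, and so $V=1$. Thus $r(Y_i)=E(V\mid\mathcal X_i)=1$ almost surely for every $i$. This proves the first assertion.

In cases 1 and 2, for every $\delta>0$ there is $c_\delta(W)>0$ such that, for all $l\ge0$,

$$\liminf_{y\to\infty}\Pr\{R(y)\le y+\delta\mid W,Y_0,\dots,Y_l\}\ge c_\delta(W).$$

This is immediate in case 1 and follows from the renewal theorem in case 2.

Take $l=0$. Fatou's lemma and the bounded dropout hazard give the bound in (I1) for all $u$ beyond some $u_0$. For $u\le u_0$, the probability in (I1) is at least $\Pr\{R(u_0)\le C\}>0$.

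For a fixed sequence $y_i\to\infty$, consider the event that $R(y_i)\le y_i+\delta$ infinitely often. Its conditional probability given $W,Y_0,\dots,Y_l$ is at least $c_\delta(W)$ for every $l$. By Lévy's zero–one law it has probability one. Apply this to the independent copy, with $y_i=Y_i$ and $\delta=1,1/2,1/3,\dots$, to obtain (I2). ∎

### Appendix A.2 Two Lemmas and the Proof of Theorem 2

Call a transition density $K(x,y)$, $y>x$, *regular* if its hazard in $y$ lies in $[\lambda_0,\lambda_1]\subset(0,\infty)$. Mixtures of densities with hazards in this interval again have hazards in this interval.

A Markov chain with a regular density can be generated from the points of a Poisson process of rate $\lambda_0$, together with extra points at the remaining hazard. Two chains that share the Poisson process can be made to coincide from the first Poisson point after both have started.

**Lemma A.1.** *Let $K$ be regular and let $G$ have hazard at most $\gamma$. Suppose that $r\ge0$ is finite, $r/G$ is nondecreasing, and $Kr=r$ Lebesgue-almost everywhere. Then $r$ is constant almost everywhere.*

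*Proof.* Start the chain at a point $x$ with $Kr(x)=r(x)$. It avoids the exceptional null set, so $r$ is a nonnegative martingale along it. Optional stopping at the first point after $u\ge x$, together with (A1), gives $r(x)\ge r(u)\lambda_0/(\lambda_0+\gamma)$. The martingale is therefore bounded, and $r(x)$ is the mean of its limit. Coupled chains from two such starting points have the same limit. ∎

*Proof of Theorem 2.* Let $G_z(y)=\exp(-\int_0^y\gamma_z)$, and put $r_z=G_z/\tilde G_z$ for a competing model. As in Appendix A.1,

$$\frac{d\tilde P}{dP}=\prod_{l<i}\frac{r_{Z_l}(Y_{l+1})}{r_{Z_l}(Y_l)}\quad\text{on }\sigma(\mathcal X_i).$$

The martingale property gives $E\{r_z(Y_{i+1})\mid\mathcal X_i\}=r_z(Y_i)$ on $\{Z_i=z\}$.

Disintegrate $\sum_i\Pr(Y_i\in dx,Z_i=z,Y_{i+1}\in dy)$ with respect to $x$. This gives a regular density $K_z$. By the support assumption, $K_zr_z=r_z$ Lebesgue-almost everywhere. Lemma A.1 shows that the continuous function $r_z$ is constant, and $r_z(0)=1$. Hence $\tilde G_z=G_z$ and $\tilde P=P$. ∎

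**Lemma A.2.** *Let $\rho$ be locally finite.*

*(i) Under (c), every bounded measurable $r$ satisfies*

$$E\{f_t\,r(Y_j)\}=\int E\,r\{R(u)\}\,\alpha_t(du).$$

*(ii) If $\chi$ is bounded, $\chi(0)=0$, and $\chi(y)=\int\chi(x)b(y,dx)$ for $\rho$-almost all $y$, then $\chi=0$ $\rho$-almost everywhere.*

*Proof.* (i) We have $R(u)=Y_i$ exactly when $u\in[Y_{i-1},Y_i)$. For $r$ with bounded support, (5) shows that the right-hand side equals

$$E\sum_{i\ge1}r(Y_i)\{\varphi_t(Y_i)-\varphi_t(Y_{i-1})\}=\int r\,g_t\,d\rho .$$

Bounded convergence gives the general case.

(ii) Integrate $|\chi(y)|\le\int|\chi(x)|b(y,dx)$ over $(0,u]$ with respect to $\rho$. This gives

$$E\sum_{i\ge1}I(Y_i\le u)\{|\chi(Y_i)|-|\chi(Y_{i-1})|\}\le0 .$$

The sum telescopes to the value of $|\chi|$ at the last event up to time $u$. Taking all rational $u$ shows that almost surely $\chi$ vanishes at every event. ∎

### Appendix A.3 Proof of Proposition 1

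The hazard bounds give $\lambda_0\le m\le\lambda_1$, $\Pr\{R(u)>u+s\}\le e^{-\lambda_0s}$ and $Ee^{\beta Y_j}\le\{\lambda_0/(\lambda_0-\beta)\}^j$. This proves (b).

Define $K$ by $\sum_{i\ge0}\Pr(Y_i\in dx,Y_{i+1}\in dy)=(\delta_0+\rho)(dx)K(x,y)\,dy$. It is a mixture of conditional gap densities. Hence it is regular, and

$$K(x,y)+|\partial_yK(x,y)|\lesssim e^{-\lambda_0(y-x)}. \tag{A2}$$

Also $m(y)=K(0,y)+\int_0^ym(x)K(x,y)\,dx$, so $m$ is Lipschitz.

Let $m_x(y)$ be the event rate at $y>x$ of the Markov chain with density $K$ started at $x$. Uniqueness for Volterra equations gives $m_0=m$. The coupling in Appendix A.2 gives $|m_x(y)-m(y)|\le\lambda_1e^{-\lambda_0(y-x)}$.

Put $\pi=g_tm$ and $\theta=\int\pi=F_k^{(j)}(t)$. The function $\pi(y)$ is the expectation of the conditional type-$k$ density of $Y_j$ at $y$, multiplied by $I(Y_{j-1}<y\le Y_{j-1}+t)$. Its supremum and its variation on $[u,\infty)$ are therefore $\lesssim Ee^{-\lambda_0(u-Y_{j-1})_+}\lesssim e^{-\beta u}$.

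The function $a(y)=\pi(y)+\int_0^y\pi(x)m_x(y)\,dx$ solves

$$a(y)=\pi(y)+\int_0^ya(x)K(x,y)\,dx. \tag{A3}$$

This is equation (5) for $\varphi_t=a/m$. The difference $z=a-\theta m$ satisfies

$$z(y)=\pi(y)+\int_0^y\pi(x)\{m_x(y)-m(y)\}\,dx-m(y)\int_y^\infty\pi(x)\,dx,$$

so $|z(y)|\lesssim e^{-\beta y}$. It also satisfies

$$z(y)=\pi(y)-\theta K(0,y)+\int_0^yz(x)K(x,y)\,dx .$$

By (A2), the last two terms are locally Lipschitz, with derivatives $O(e^{-\beta y})$. Hence $\varphi_t=\theta+z/m$ has variation $\lesssim e^{-\beta u}$ on $[u,\infty)$. Its left-continuous version, with $\varphi_t(0)=0$, gives (c).

Finally, let $w\ge0$ be a nondecreasing solution of (2), and put $r=wG$. By (A1), $r$ is bounded. Telescoping over the events up to $u$ gives

$$1=B_w(u)=Er(Y_1)+\int_0^u(Kr-r)(x)\,m(x)\,dx .$$

Thus $Kr=r$ almost everywhere. By Lemma A.1, $r$ is constant almost everywhere, and (2) forces the constant to be one. This proves (d). ∎

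### Appendix A.4 An Empirical Process Bound

Let $\mathcal V$ be the class of functions $wI_{[0,s]}$, where $s\le\infty$ and $w$ is nondecreasing with $0\le w\le1/G$. Put

$$\sigma(u)=G(u)^{1/2}(1+u)^{-2},\qquad \eta_{t,v}=f_t\,v(Y_j)I(Y_j\le C).$$

**Lemma A.3.** *Under (a) and (b), the classes $\{\sigma(u)\xi_{u,v}:u\ge0,v\in\mathcal V\}$ and $\{\eta_{t,v}:t\in[0,\infty],v\in\mathcal V\}$ are Donsker. For each of them, $E\sup|\mathbb G_n|\lesssim1$. Also $\|\sigma(u)\xi_{u,v}\|_2\lesssim(1+u)^{-2}$.*

*Proof.* For integers $0\le p\le q$, let $\mathcal I_{pq}$ consist of the indicators $I\{R(u)\in J,R(u)\le C\}$, where $u\in[p,p+1)$ and $J$ is a subinterval of $[q,q+1)$. This class has envelope $I\{R(p+1)\ge q,C\ge q\}$, whose squared $L_2$ norm is at most

$$s_{pq}^2=MG(q)e^{-\beta(q-p-1)}.$$

Divide the ranges of $u$ and of the two endpoints of $J$ into $N$ equal cells. Two indicators with parameters in the same cells agree unless $C\ge q$ and a recurrence falls in one of those three closed cells. That event has probability at most $3MG(q)/N$. The $L_2$ bracketing number at radius $\delta$ is therefore at most $\lceil3MG(q)/\delta^2\rceil^3$. So $\mathcal I_{pq}$ is Donsker, and the bracketing maximal inequality (VW, Theorem 2.14.2) gives

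$$E\sup_{\mathcal I_{pq}}|\mathbb G_n|\lesssim\int_0^{s_{pq}}\left[1+\log\{1+3MG(q)/\delta^2\}\right]^{1/2}d\delta\lesssim s_{pq}(1+q-p)^{1/2}.$$

On $[q,q+1)$, a function $v\in\mathcal V$ is bounded by $1/G(q+1)$, and its upper level sets are intervals. For $u\in[p,p+1)$, the function $\sigma(u)\xi_{u,v}I\{q\le R(u)<q+1\}$ thus lies in $\sigma(p)/G(q+1)$ times the closed symmetric convex hull of $\mathcal I_{pq}$. This block is Donsker (VW, Theorems 2.10.2 and 2.10.3).

Since $G(p)/G(q)\le e^{\gamma(q-p)}$, both the $L_2$ radius of the block and its value of $E\sup|\mathbb G_n|$ are

$$\lesssim(1+p)^{-2}e^{-(\beta-\gamma)(q-p)/2}(1+q-p)^{1/2}.$$

This is summable over $p\le q$, which proves the bounds. Finitely many blocks give a Donsker class, and the remainder is uniformly small in both senses. Hence the whole class is Donsker.

For the second class, use the indicators $f_tI(Y_j\in J,Y_j\le C)$ with $J\subset[q,q+1)$. They form VC classes of bounded index, with squared envelope norms at most $MG(q)e^{-\beta q}$. By VW, Theorem 2.14.1, the $q$th block contributes $\lesssim e^{-(\beta-\gamma)q/2}$. The same argument then applies. ∎

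### Appendix A.5 Proof of Theorem 3

All stochastic bounds in this proof are uniform over $\mathcal P$ and $\tau$. Put $\hat v=\hat w^\tau$, and define the nondecreasing function

$$\varepsilon(u)=(1+u)^2\left[\{nG(u)\}^{-1/2}+e^{-\beta(\tau-u)}\right].$$

*Step 1: the size of the weights.* Let $H=E\hat H$. The choice of $d$ gives $\Pr\{R(u)\le u+d\}\ge1/2$. Therefore

$$\tfrac12e^{-\gamma d}G(u)\le H(u)\le G(u),\qquad u\le\tau-d .$$

The function $\hat H$ is the empirical survival function of the last recorded event time. The distribution-free ratio bounds (Shorack & Wellner, 1986, Chapter 10) give

$$\sup\frac{\hat H}{H}=O_p(1),\qquad\sup_{\hat H>0}\frac H{\hat H}=O_p(1),\qquad\sup_{nH\ge k_n}\left|\frac{\hat H}{H}-1\right|=o_p(1)\ \text{ if }k_n\to\infty. \tag{A4}$$

Consequently $\sup\hat wG=O_p(1)$. Also, $\hat\varepsilon/\varepsilon$ and $\varepsilon/\hat\varepsilon$ are $O_p(1)$ uniformly on $[0,\hat u)$.

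Moreover, $1/\varepsilon(\hat u)=O_p(1)$. If $\hat u=\tau-d$, then $\varepsilon(\hat u)\ge e^{-\beta d}$. Otherwise, outside the vanishing event that no recurrence is recorded, $\hat H(\hat u-)=1/n$. In that case $nG(\hat u)=O_p(1)$.

*Step 2: the size of the criterion.* Choose $L_n$ with $nG(L_n)=\log n$, so that $L_n\ge\gamma^{-1}\log(n/\log n)$. Put $L=\min(L_n,\tau-d)$ and $w_L(y)=1/G(y\wedge L)$. By (A4), with probability tending to one, $L\le\hat u$ and $w_L\in\mathcal W_n$. In fact $\sup w_L\hat H\le1+o_p(1)$.

The population error of $w_L$ satisfies

$$0\le1-B_{w_L^\tau}(u)\le\Pr\{R(u)>L\}\le Me^{-\beta(L-u)_+}.$$

When $L=L_n$, we have $nG(u)\le e^{\gamma(L-u)_+}\log n$. Hence

$$\frac{1-B_{w_L^\tau}(u)}{\varepsilon(u)}\lesssim\begin{cases}(1+u)^{-2}(\log n)^{1/2}e^{-\beta(L-u)_+/2},&L=L_n,\\ (1+u)^{-2}\min\{1,n^{1/2}e^{-\beta(\tau-u)}\},&L=\tau-d.\end{cases} \tag{A5}$$

The first expression tends to zero uniformly in $u$, as is seen by splitting at $u=L/2$. The second is at most one. Lemma A.3 now gives $D_n(w_L)=O_p(1)$, and so $D_n(\hat w)=O_p(1)$.

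*Step 3: the population residual.* By Step 1, $\hat v$ is an $O_p(1)$ multiple of a member of $\mathcal V$. Lemma A.3 and Step 2 give $|B_{\hat v}-1|\le O_p(1)\varepsilon$ on $[0,\hat u)$. Everywhere, $|B_{\hat v}-1|\le1+\sup\hat wG$, and $\varepsilon(u)\ge\varepsilon(\hat u)$ for $u\ge\hat u$. Thus

$$\sup_{u\ge0}\frac{|B_{\hat v}(u)-1|}{\min\{1,\varepsilon(u)\}}=O_p(1). \tag{A6}$$

*Step 4: the estimation error.* Lemma A.2(i), with $r=\hat vG-1$, gives the exact identity

$$\hat F_k^{(j)}(t)-F_k^{(j)}(t)=n^{-1/2}\mathbb G_n\eta_{t,\hat v}+\int\{B_{\hat v}(u)-1\}\,\alpha_t(du). \tag{A7}$$

The first term is $O_p(n^{-1/2})$. By (A6), (a) and (c), the second is at most $O_p(1)$ times

$$\sum_{p\ge0}e^{-\kappa p}\min\{1,(1+p)^2n^{-1/2}e^{\gamma p/2}\}+\sum_{p\ge0}e^{-\kappa p}\min\{1,(1+p)^2e^{-\beta(\tau-p)}\}.$$

Splitting the first sum at $p=\gamma^{-1}\log n$ shows that it is $\lesssim e_n$. Splitting the second at $p=\tau$, and using $\kappa<\beta$, shows that it is $\lesssim\tau^2e^{-\kappa\tau}$. ∎

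### Appendix A.6 Proof of Theorem 4

We construct two models whose records have the same law up to a time $L$, and whose CIFs differ by order $e^{-\kappa L}$.

*Step 1: an averaging equation.* The equation $\int_0^1e^{\zeta x}dx=1$ is equivalent to $e^\zeta=1+\zeta$ with $\zeta\ne0$. Its roots are simple and have positive real parts, and every left half-plane contains only finitely many of them. Fix a root $\zeta$ with smallest real part, numerically $2.089+7.461\mathrm i$. By changing the unit of time, we may assume that $\operatorname{Re}\zeta=\kappa$.

Suppose that $|h|\le A$ on $[s-1,s]$ and that $h(y)=\int_{y-1}^yh(x)\,dx$ for $y>s$. Then $h$ stays between its infimum and supremum on $[s-1,s]$, and

$$|h'(y)|\lesssim Ae^{-\kappa(y-s)}\quad\text{for almost all }y>s. \tag{A8}$$

To see this, note that $h'(y)=h(y)-h(y-1)$. The characteristic roots of this delay equation are a double root at zero and the negatives of the roots above. Its spectral decomposition (Hale & Verduyn Lunel, 1993, Chapter 7) gives $h(y)=c_0+c_1y+O(Ae^{-\kappa(y-s)})$. Boundedness forces $c_1=0$, and (A8) follows.

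*Step 2: the two models.* For $L\ge j+2$, a complex number $\omega$ with $|\omega|=1$, and a small fixed $\delta>0$, put

$$r(y)=\frac{1+\delta\operatorname{Re}(\omega e^{\zeta(y-L)})}{1+\delta\operatorname{Re}(\omega e^{-\zeta L})}.$$

Then $r(0)=1$ and $\int_x^{x+1}r(y)\,dy=r(x)$. On $[0,L+1]$ we have $1/2\le r\le2$ and $|r'/r|\lesssim\delta e^{-\kappa(L-y)}$.

Under $P_0$, the gaps are independent and uniform on $(0,1)$. Under $P_\delta$, the event times form a Markov chain. Its transition density on $(x,x+1]$ is $r(y)/r(x)$ for $x\le L$, and 1 for $x>L$. In both models the types are independent fair coin tosses.

On $[0,L]$, let $G_0$ have hazard $\gamma\{1-e^{-\kappa(L-y)}/2\}$ and let $G_\delta=G_0/r$. After $L$, give both the hazard $\gamma$. For $\delta$ small enough, independently of $L$, both satisfy (a). Also $G_0(L)+G_\delta(L)\lesssim e^{-\gamma L}$.

*Step 3: membership in $\mathcal P$.* The tail bounds in (b) hold for large $M$, because all gaps are at most one. We use the notation of (A3), with subscripts for the two models.

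Under $P_0$, $m_0(y)=e^y$ on $(0,1]$, and $m_0$ satisfies the averaging equation afterwards. So $1\le m_0\le e$. The source term $\pi_0(y)=\frac12\Pr\{y-(t\wedge1)\le Y_{j-1}<y\}$ has variation at most one and vanishes beyond $j$. By Gronwall's inequality, $a_0$ is bounded and of bounded variation on $[0,j+1]$, uniformly in $t$. Beyond $j$ it satisfies the averaging equation. By (A8), $a_0/m_0$ satisfies (c). Denote its limit by $\theta$.

Under $P_\delta$, we have $m_\delta=rm_0$ and $a_\delta=ra_0$ on $(0,L]$, so $\varphi_t$ is unchanged there. In particular, $z=a_\delta-\theta m_\delta$ is $O(e^{-\kappa L})$ on $[L-1,L]$. On $[L,L+1]$, both $z$ and $m_\delta$ solve

$$h(y)=r(y)\int_{y-1}^L\frac{h(x)}{r(x)}\,dx+\int_L^yh(x)\,dx .$$

On this interval, Gronwall's inequality gives $|z|+|z'|\lesssim e^{-\kappa L}$, $m_\delta+|m_\delta'|\lesssim1$ and $m_\delta\ge1/2$.

Beyond $L+1$, both functions satisfy the averaging equation. Hence, for $y>L$,

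$$|z|\lesssim e^{-\kappa L},\qquad|z'|\lesssim e^{-\kappa y},\qquad\tfrac12\le m_\delta\lesssim1,\qquad|m_\delta'|\lesssim e^{-\kappa(y-L)}.$$

Thus $|(z/m_\delta)'(y)|\lesssim e^{-\kappa y}$. Both models therefore satisfy (b) and (c), with a constant $M$ that does not depend on $L$ or $\omega$.

*Step 4: separation.* For $t\le1$, the identity $E_0e^{\zeta T_i}=1$ gives

$$E_0\{f_t(e^{\zeta Y_j}-1)\}=\frac12\int_0^t(e^{\zeta x}-1)\,dx .$$

Fix $t$ for which this is nonzero. The two CIFs differ at $t$ by $E_0[f_t\{r(Y_j)-1\}]$. For a suitable $\omega$, this is at least a constant times $e^{-\kappa L}$.

*Step 5: indistinguishability.* On $\{Y_i\le L\}$, the likelihood ratio of $\mathcal X_i$ is $r(Y_i)$, and $rG_\delta=G_0$. The records restricted to $[0,L]$ thus have the same law in the two models.

The total variation distance between the two sample laws is zero if $\tau\le L$. In any case it is at most $n\{G_0(L)+G_\delta(L)\}$. Choose

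$$L=\max\{j+2,\ \min(\tau,\gamma^{-1}\log n+c')\},$$

with $c'$ large enough that this distance is at most $1/2$. By Le Cam's two-point inequality, any estimator errs by at least half the separation with probability at least $1/4$ under one of the models. This gives the terms $n^{-\kappa/\gamma}$ and $e^{-\kappa\tau}$.

For the term $n^{-1/2}$, change the probability of type 1 at stage $j$ in $P_0$ to $1/2+n^{-1/2}/4$. This only multiplies $\varphi_t$ by a bounded factor. By Pinsker's inequality, the total variation distance between the sample laws is again below $1/2$. ∎

### Appendix A.7 Proof of Theorem 5

We keep the notation of Appendix A.5. Note that now $L\to\infty$.

*Step 1: consistency of the weights.* Let $v_n=w_n^{\tau_n}$ be deterministic, with $w_n$ nondecreasing, $0\le w_n\le A/G$ and $\tau_n\to\infty$. Suppose that $B_{v_n}\to1$ pointwise. By Helly's theorem, every subsequence of $w_n$ has a further subsequence that converges pointwise. By bounded convergence its limit solves (2), and by (d) the limit equals $w_0$ almost everywhere.

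For $u\le U$, we have $\xi_{u,v_n}\le A\{1/G(U)+\xi_{U,w_0}\}$, which is square integrable. Also, $R(u)$ takes finitely many values on $[0,U]$. Dominated convergence, with the last bound in Lemma A.3 for $u>U$, gives

$$\sup_u\|\sigma(u)(\xi_{u,v_n}-\xi_{u,w_0})\|_2\to0,\qquad\sup_t\|\eta_{t,v_n}-\eta_{t,w_0}\|_2\to0 .$$

By (A6), $B_{\hat v}\to1$ locally uniformly in probability, and $\sup\hat wG=O_p(1)$. The same limits therefore hold in probability for $\hat v$.

Put $\mathbb Z_n(u)=\sigma(u)\mathbb G_n\xi_{u,w_0}$. Asymptotic equicontinuity gives

$$\sup_u|\sigma(u)\mathbb G_n\xi_{u,\hat v}-\mathbb Z_n(u)|=o_p(1),\qquad\sup_t|\mathbb G_n(\eta_{t,\hat v}-\eta_{t,w_0})|=o_p(1). \tag{A9}$$

These relations also hold with $w_L^\tau$ in place of $\hat v$.

*Step 2: a density property.* Let $\mathcal H$ be the continuously differentiable functions with compact support in $(0,\infty)$. Let $\mathcal C_0$ be the continuous functions on $[0,\infty)$ that vanish at infinity. We show that the subspace $\{\sigma B_h:h\in\mathcal H\}$ is dense in $\mathcal C_0$.

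Suppose that a finite signed measure $\mu$ annihilates it, and put $\chi(y)=\int_{[0,y)}\sigma\,d\mu$. As in Lemma A.2(i),

$$0=\int h(y)G(y)\left\{\chi(y)-\int\chi(x)b(y,dx)\right\}\rho(dy)\qquad\text{for all }h\in\mathcal H .$$

Lemma A.2(ii) gives $\chi=0$ $\rho$-almost everywhere. Since $m>0$ almost everywhere and $\chi$ is left-continuous, $\chi\equiv0$. Hence $\mu=0$, and the Hahn–Banach theorem gives the claim.

*Step 3: the minimized criterion vanishes.* The map $u\mapsto\sigma(u)\xi_{u,w_0}$ is continuous in $L_2$ and tends to zero at infinity. By Lemma A.3, $\mathbb Z_n$ therefore converges weakly to a process with paths in $\mathcal C_0$.

Fix $\delta>0$. By Step 2 and the portmanteau theorem, there is a finite set $\mathcal H_\delta\subset\mathcal H$ such that

$$\liminf_n\Pr\left\{\min_{h\in\mathcal H_\delta}\sup_u|\mathbb Z_n(u)+\sigma(u)B_h(u)|<\delta\right\}\ge1-\delta .$$

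For $h\in\mathcal H_\delta$, put $w=w_L+n^{-1/2}h$. By the lower bound on the dropout hazard, $w$ is nondecreasing for large $n$. It belongs to $\mathcal W_n$ with probability tending to one, and

$$\hat B_w(u)-1=\{B_{w_L^\tau}(u)-1\}+n^{-1/2}\left(\mathbb G_n\xi_{u,w_L^\tau}+\mathbb P_n\xi_{u,h}\right).$$

Both expressions in (A5) now tend to zero uniformly, because $n^{1/2}e^{-\beta\tau}\to0$. Since $h$ is a difference of bounded nondecreasing functions, Lemma A.3 gives $\sup_u\sigma(u)|\mathbb P_n\xi_{u,h}-B_h(u)|=o_p(1)$.

By (A9), on events whose probabilities have lower limit at least $1-\delta$,

$$D_n(\hat w)\le\{\delta+o_p(1)\}\sup_{u<\hat u}\varepsilon(u)/\hat\varepsilon(u).$$

The last factor is $O_p(1)$ and does not depend on $\delta$. Hence $D_n(\hat w)=o_p(1)$.

*Step 4: linearization.* Multiply (A7) by $n^{1/2}$. The integral over $[\hat u,\infty)$ is $O_p(n^{1/2}e^{-\kappa L})$. This is $o_p(1)$, because $\kappa/\gamma>1/2$ and $n^{1/2}e^{-\kappa\tau}\to0$.

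On $[0,\hat u)$,

$$n^{1/2}\{B_{\hat v}(u)-1\}=n^{1/2}\{\hat B_{\hat w}(u)-1\}-\mathbb G_n\xi_{u,\hat v}.$$

By Step 3, the integral of the first term is bounded by

$$o_p(1)\,n^{1/2}\int_{[0,\tau)}\varepsilon\,d|\alpha_t|=o_p(1)\left(1+n^{1/2}\tau^2e^{-\kappa\tau}\right)=o_p(1).$$

Since $\gamma<2\kappa$, the integrals $\int\sigma^{-1}d|\alpha_t|$ are bounded and their tails vanish, uniformly in $t$. Applying (A9), we obtain

$$n^{1/2}\{\hat F_k^{(j)}(t)-F_k^{(j)}(t)\}=\mathbb G_n\eta_{t,w_0}-\int\frac{\mathbb Z_n(u)}{\sigma(u)}\,\alpha_t(du)+o_p(1).$$

The leading term is $\mathbb G_n\psi_t$, where $\psi_t=\eta_{t,w_0}-\int\xi_{u,w_0}\,\alpha_t(du)$. This is (6), and $E\psi_t=0$ by Lemma A.2(i). The leading term is a bounded linear image of the processes in Lemma A.3. Hence it converges weakly to a Gaussian process, and $\{\psi_t\}$ is Donsker.

*Step 5: resampling.* Unconditionally, a half-sample is a random sample of size $\lfloor n/2\rfloor$, so the expansion applies to it. Subtracting the two expansions gives

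$$n^{1/2}\{\hat F_k^{(j)*}(t)-\hat F_k^{(j)}(t)\}=n^{-1/2}\sum_{l=1}^n(W_{nl}-1)\psi_{t,l}+o_p(1).$$

Here $\psi_{t,l}$ is the value of $\psi_t$ for subject $l$, and $W_{nl}$ equals $n/\lfloor n/2\rfloor$ if that subject is drawn and zero otherwise. These weights are exchangeable and bounded, with $n^{-1}\sum_l(W_{nl}-1)^2\to1$. The exchangeable bootstrap theorem for Donsker classes (VW, Theorem 3.6.13) completes the proof. ∎
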